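# Limits of the Small-Noise Error Asymmetry in Multivariate Causal and Anticausal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an equally scaled scalar cause and effect are linked by a monotone function with small additive noise. An independence postulate then implies that the effect is predicted at least as accurately as the cause. Blöbaum, Washio and Shimizu, who found this asymmetry, expected it to carry over directly to maps $\mathbb R^n\to\mathbb R^n$. We show that it does not, and we determine what remains. We work in the small-noise limit, with face-preserving diffeomorphisms of the unit cube, $n\ge2$, and a uniform cause, which satisfies the postulate for every mechanism. If the noise has covariance $\Sigma$, the anticausal error covariances of non-linear mechanisms are exactly those with determinant greater than $\det\Sigma$. Hence the mean squared errors are correctly ordered for all mechanisms only when the noise is isotropic. For $n=2$, uncorrelated noise with standard deviations $\sigma_1,\sigma_2$, and Jacobian determinant at most $J$, the sharp bound on the causal error minus the anticausal error is
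$$(1-1/J)\big(|\sigma_1-\sigma_2|-\sqrt{2\sigma_1\sigma_2/J}\big)_+^2 .$$
For uncorrelated noise and Jacobian determinants in $[1/J,J]$, the largest ratio of noise levels that is safe in all dimensions is $1+\Theta(\sqrt{\log J}/J)$ as $J\to\infty$. It tends to $2+\sqrt3$ as $J\to1$.

## 1 Introduction

The accuracy of a prediction depends on whether it follows the causal direction or runs against it. Many applications require the second kind. A laboratory, for example, infers concentrations from the readings of an instrument. It often infers several concentrations from several readings, and the channels are rarely equally noisy. Statements about prediction errors are therefore needed for vectors as well as for scalars.

Blöbaum, Washio and Shimizu [1] observed that, for equally scaled scalar variables and small noise, an independence between mechanism and cause makes the causal error at most as large as the anticausal error. Later work [2] gave a rigorous limit theorem, allowed the noise to depend on the cause, and based a causal inference method on the comparison. Both papers treat scalars. The conclusion of [1] describes the extension to $\phi:\mathbb R^n\to\mathbb R^n$ as "straightforward".

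We show how far this extension can go for diffeomorphisms of the cube in the small-noise limit. Under the postulate, the determinants of the two error covariances are always correctly ordered. Already for a uniform cause, nothing else can be said about them, and any anisotropy of the noise permits a reversal of the mean squared errors (Theorem 1). For a uniform cause and uncorrelated noise, we then ask how much of the asymmetry is restored by bounding the Jacobian determinant. Theorem 2 gives the exact answer in two dimensions. Theorem 3 gives the dimension-free tolerance for unequal noise levels up to a constant factor, and exactly in the limit of volume-preserving mechanisms.

## 2 Background and Problem Setting

This section fixes the model and gives a counterexample that can be checked by hand.

### 2.1 General causal structure and notation

Let $n\ge2$ and $Q=[0,1]^n$. Integrals without a stated measure are Lebesgue integrals over $Q$. We write $|A|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the norm of $L^2(Q)$, and $x_+=\max(x,0)$.

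The cause $C$ has a positive density $p$ on $Q$. Following [1], we call the data generating function the *oracle function*. Here it is a diffeomorphism $\phi:Q\to Q$, smooth up to the boundary, that maps every face of $Q$ onto itself. This is the analogue of $\phi(0)=0$, $\phi(1)=1$. The Jacobian determinant of $\phi$ is positive, and the identity is the only affine oracle function. Throughout,
$$\psi=\phi^{-1},\qquad F=D\psi,\qquad H=F-I,\qquad d=\det F .$$
Since $\psi$ maps $Q$ onto $Q$ and $\psi_i(y)=y_i$ whenever $y_i\in\{0,1\}$,
$$\int d=1,\qquad \int H_{ii}=0. \tag{1}$$

### 2.2 Problem setting

The effect is $E_\alpha=\phi(C)+\alpha N$, where the noise $N$ has covariance $\Sigma=S^2$ with $S$ symmetric positive definite. The causal prediction $\phi(C)$ has error covariance $\alpha^2\Sigma$. Section 3.1 shows that the anticausal error covariance is $\alpha^2\Gamma+o(\alpha^2)$ as $\alpha\to0$, where
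$$\Gamma=\mathbb E\big[D\phi(C)^{-1}\,\Sigma\,D\phi(C)^{-\top}\big]. \tag{2}$$
The rescaled mean squared errors are thus
$$\mathcal E_{E|C}=\operatorname{tr}\Sigma,\qquad \mathcal E_{C|E}=\operatorname{tr}\Gamma .$$
We say that the asymmetry *holds* if $\mathcal E_{E|C}\le\mathcal E_{C|E}$, and that it is *reversed* otherwise.

If $C$ is uniform, then $d$ is the density of $\phi(C)$, and
$$\Gamma=\int d\,F\Sigma F^\top,\qquad \mathcal E_{C|E}=\int W(F),\qquad W(A):=\det A\;|AS|^2 . \tag{3}$$
If in addition $S=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, expanding the square and using (1) gives
$$\mathcal E_{C|E}-\mathcal E_{E|C}=\int\Big(2(d-1)\operatorname{tr}(H\Sigma)+d\,|HS|^2\Big). \tag{4}$$
In this case, let $\sigma_+$ and $\sigma_-$ be the largest and smallest $\sigma_i$, and put
$$r=\sigma_+/\sigma_-,\qquad s=\sigma_+\sigma_-,\qquad \Delta=\sigma_+-\sigma_- .$$
We call $r$ the *noise ratio*. Note that $\Delta^2/s=(r-1)^2/r$.

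**Example (Two channels):** Let $n=2$, let $C$ be uniform and $\Sigma$ diagonal, and take $0<\varepsilon\le1/4$. Define
$$\psi(y)=\Big(y_1+\tfrac{\varepsilon}{\pi}\sin\pi y_1\cos3\pi y_2,\;\; y_2-\tfrac{\varepsilon}{\pi}\cos\pi y_1\sin3\pi y_2\Big).$$
With $a=\cos\pi y_1\cos3\pi y_2$ and $b=\sin\pi y_1\sin3\pi y_2$,
$$H=\varepsilon\begin{pmatrix}a&-3b\\ b&-3a\end{pmatrix},\qquad d=1-2\varepsilon a+3\varepsilon^2(b^2-a^2).$$
As $|H|\le\sqrt{10}\,\varepsilon<1$, the map $\psi$ is a diffeomorphism of the plane. It preserves the lines that bound $Q$, so its inverse is an oracle function. Both maps are strictly increasing in the sense that $(\psi(y)-\psi(y'))\cdot(y-y')>0$ for $y\ne y'$.

**Error analysis:** We have $\operatorname{tr}(H\Sigma)=\varepsilon(\sigma_1^2-3\sigma_2^2)a$ and $|HS|^2=\varepsilon^2(\sigma_1^2+9\sigma_2^2)(a^2+b^2)$. Terms that are odd in $a$ integrate to zero, while $\int a^2=\int b^2=1/4$ and $\int a^4=\int b^4$. So (4) gives exactly
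$$\mathcal E_{C|E}-\mathcal E_{E|C}=\tfrac{\varepsilon^2}{2}\,(15\sigma_2^2-\sigma_1^2).$$
If $\sigma_1=4\sigma_2$, the cause is easier to predict than the effect, however weak the non-linearity.

### 2.3 Assumptions

**Additive noise model.** The noise $N$ is independent of $C$ and has mean zero and positive definite covariance $\Sigma$. Its distribution is otherwise arbitrary.

**Independence of mechanism and cause.** For a function $f$ on $Q$, let $\operatorname{Dep}[f,p]=\int fp-\int f$. The postulate of [1] is $\operatorname{Dep}[\phi',p]=0$. We replace the slope by the Jacobian determinant.

**Postulate (Independence assumption).**
$$\operatorname{Dep}[\det D\phi,\,p]=0,\quad\text{that is,}\quad \mathbb E[\det D\phi(C)]=1. \tag{5}$$

Other versions could use the entries of $D\phi$, or $\log\det D\phi$ as in [3]. A uniform cause has $\operatorname{Dep}[f,p]=0$ for every $f$, so our counterexamples satisfy all of them.

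## 3 Analysis of Regression Problems

We first justify (2) and describe how oracle functions can be constructed. We then treat unrestricted mechanisms, followed by mechanisms with bounded Jacobian determinant.

### 3.1 Expected prediction error: Inverse and reverse regression

Inverse regression predicts $C$ by $\psi(E_\alpha)$, where $\psi$ is extended to a Lipschitz map on $\mathbb R^n$. Reverse regression predicts it by $\mathbb E[C\mid E_\alpha]$. The two have the same error to leading order.

**Lemma 1.** *For both predictors, the second moment matrix of the error, divided by $\alpha^2$, converges to $\Gamma$ as $\alpha\to0$.*

**Proof.** Let $Y=\phi(C)$ have density $q$, and set $F=0$ outside $Q$. The variable $Z_\alpha=(\psi(E_\alpha)-C)/\alpha$ is bounded by a constant times $|N|$. By dominated convergence, both $Z_\alpha$ and $F(E_\alpha)N$ tend to $F(Y)N$ in $L^2$. This settles inverse regression.

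The rescaled error of reverse regression is $Z_\alpha-\mathbb E[Z_\alpha\mid E_\alpha]$. Since $F$ is bounded, it suffices to show that $\mathbb E[N\mid E_\alpha]\to0$ in $L^2$. For a measurable vector field $g$ with $|g|\le1$, the condition $\mathbb EN=0$ gives
$$\mathbb E[g(E_\alpha)\cdot N]=\mathbb E\int_{\mathbb R^n} g(y)\cdot N\,\big(q(y-\alpha N)-q(y)\big)\,\mathrm dy\le\mathbb E\big[|N|\,\|q(\cdot-\alpha N)-q\|_{L^1}\big].$$
The right side tends to zero and does not depend on $g$. Hence $\mathbb E[N\mid E_\alpha]\to0$ in $L^1$. The squared norms of these conditional expectations are uniformly integrable, so the convergence also holds in $L^2$. $\square$

### 3.2 Constructing oracle functions from layers

We use lamination, a standard device in the calculus of variations [6,7]. Let $R$ have rank one and let $t_-<0<t_+$. A *splitting* replaces a matrix $A$ by $A+t_-R$ and $A+t_+R$, and divides its weight between them so that their mean is $A$. A *laminate* is a probability measure on matrices obtained from the point mass at $I$ by finitely many splittings. The determinant is affine along the segment of each splitting.

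**Lemma 2.** *Let $\nu$ be a laminate whose segments lie in an open set $U$ of matrices with positive determinant, and let $V$ be a continuous, possibly matrix-valued, function on $U$. There are oracle functions, equal to the identity near $\partial Q$, with $F\in U$ everywhere and $\int V(F)$ arbitrarily close to $\int V\,\mathrm d\nu$.*

**Proof.** Shrink $U$ so that $V$ is bounded on it, and start with $\psi=\mathrm{id}$. Suppose that $D\psi=A$ on an open set $\Omega\subset(0,1)^n$, and that $A$ is to be split along $R=ab^\top$.

Mollifying a sawtooth gives a smooth periodic function $g$ with $g'\in[t_-,t_+]$, such that $g'$ equals $t_-$ and $t_+$ on open intervals of nearly the prescribed proportions. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on an open subset of nearly full volume. Add $k^{-1}\chi(y)\,g(k\,b\cdot y)\,a$ to $\psi$. On $\Omega$, the new Jacobian is
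$$A+\chi\,g'(k\,b\cdot y)\,R+k^{-1}g(k\,b\cdot y)\,a\,\nabla\chi^\top .$$
The sum of the first two terms lies on the segment, so the Jacobian lies in $U$ for large $k$. It equals $A+t_\pm R$ on open sets whose volumes, for large $k$, are nearly the prescribed fractions of the volume of $\Omega$. Perform the later splittings on these sets.

In the end, $D\psi$ takes the values of $\nu$ with nearly the correct weights, and the remaining set has arbitrarily small volume. The map $\psi$ has positive Jacobian determinant and is the identity outside a compact subset of $(0,1)^n$. It is therefore a proper local diffeomorphism of $\mathbb R^n$, and hence a diffeomorphism by Hadamard's theorem. $\square$

One particular splitting will produce the extremal examples. Let $S$ be diagonal with $r>1$, and consider two coordinates with noise levels $\sigma_+$ and $\sigma_-$.

**Lemma 3.** *Let $A$ be block diagonal, with the identity as its block on these two coordinates, and let $\delta=\det A$. Suppose that $0<m<\delta$, $h>0$ and $m+h\le\delta(r-1)$. Then $A$ can be split, changing only this block, into matrices with determinants $m$ and $\delta+h$. The mean of $W$ over the two parts is*
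$$W(A)+(\delta-m)\,h\left(\frac{2s}{\delta}-\frac{\Delta^2}{m+h}\right). \tag{6}$$
*Both parts lie within distance $\max(\delta-m,h)\,(r-1)/(m+h)$ of $A$.*

**Proof.** Put $\lambda=m+h$ and $\gamma=-\lambda/(\delta\Delta)$. The hypothesis gives $-1/\sigma_-\le\gamma<0$, so some unit vector $\xi\in\mathbb R^2$ satisfies $\xi_1^2/\sigma_+-\xi_2^2/\sigma_-=\gamma$. On the block, set
$$R=\begin{pmatrix}\xi_1\\-\xi_2\end{pmatrix}\begin{pmatrix}\xi_1/\sigma_+&\xi_2/\sigma_-\end{pmatrix}.$$
Then $\operatorname{tr}R=\gamma$, $|RS|=1$ and $\operatorname{tr}(R\Sigma)=\sigma_+\xi_1^2-\sigma_-\xi_2^2=s\gamma+\Delta$. Thus $\det(A+tR)=\delta+x$ with $x=\delta\gamma t$, and
$$W(A+tR)=(\delta+x)\left(|AS|^2+\Big(\frac{2s}{\delta}-\frac{2\Delta^2}{\lambda}\Big)x+\frac{\Delta^2}{\lambda^2}x^2\right).$$
Let $x$ take the values $m-\delta$ and $h$ with mean zero. Its second moment is $(\delta-m)h$ and its third moment is $(\delta-m)h(\lambda-\delta)$. The mean of $W$ therefore exceeds $W(A)$ by
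$$(\delta-m)h\left(\frac{2s}{\delta}-\frac{2\Delta^2}{\lambda}+\frac{\delta\Delta^2}{\lambda^2}+\frac{(\lambda-\delta)\Delta^2}{\lambda^2}\right),$$
which gives (6). The distance bound follows from $|t|=|x|\Delta/\lambda$ and $|R|\le1/\sigma_-$. $\square$

### 3.3 Attainable error covariances

In this subsection $\Sigma$ need not be diagonal. Concavity of $\log\det$, Jensen's inequality and (5) give
$$\log\det\Gamma\ \ge\ \log\det\Sigma-2\,\mathbb E[\log\det D\phi(C)]\ \ge\ \log\det\Sigma . \tag{7}$$
We now show that there is no further constraint. Let $C$ be uniform, and let $\mathcal A$ be the set of matrices $\Gamma$ produced by oracle functions that equal the identity near $\partial Q$.

**Approximation.** A shear can be undone in thin layers that carry almost no probability. Let $\det A>0$, $i\ne j$ and $\lambda\in\mathbb R$. For small $\varepsilon>0$, split $A$ with
$$R=A\big(\lambda e_i+\varepsilon(1+\varepsilon)e_j\big)e_j^\top,\qquad t_+=1,\qquad t_-=-(1-\varepsilon)/\varepsilon .$$
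The part $A+t_-R$ has weight $\varepsilon$, determinant $\varepsilon^2\det A$ and norm $O(1/\varepsilon)$. Its contribution to the mean of $\det(F)\,F\Sigma F^\top$ is $O(\varepsilon)$. The other part has weight $1-\varepsilon$ and tends to $A(I+\lambda e_ie_j^\top)$.

Let $\Gamma_0$ be positive definite with $\det\Gamma_0=\det\Sigma$. The matrix $P=\Gamma_0^{1/2}\Sigma^{-1/2}$ has determinant one, so it is a finite product of shears $I+\lambda e_ie_j^\top$. Starting from $I$, apply the splitting once for each factor, always to the heavy part. As $\varepsilon\to0$, the mean of $\det(F)\,F\Sigma F^\top$ tends to $P\Sigma P^\top=\Gamma_0$. By (3) and Lemma 2, $\Gamma_0$ lies in the closure of $\mathcal A$.

**Exact attainment.** Place rescaled copies of oracle functions in disjoint subcubes of $Q$, and use the identity elsewhere. A copy in a cube of volume $t$ contributes $t$ times its own matrix to (3). Finitely many prescribed volumes with sum less than one can be realized by taking cubes from a fine grid and shrinking some of them. Hence $\mathcal A$ contains the convex set
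$$\mathcal C=\Big\{\Sigma+\sum_{j=1}^{k}t_j(\Gamma_j-\Sigma)\ :\ k\ge1,\ \Gamma_j\in\mathcal A,\ t_j\ge0,\ \sum_jt_j<1\Big\}.$$
The closure of $\mathcal C$ contains $\mathcal A$, and therefore every $\Gamma_0$ as above.

Any positive definite $\Gamma$ with $\det\Gamma>\det\Sigma$ is the midpoint of two such matrices, namely
$$\Gamma^{1/2}\operatorname{diag}(1\pm x,\,1\mp x,\,1,\dots,1)\,\Gamma^{1/2},\qquad 1-x^2=\det\Sigma/\det\Gamma .$$
A convex set in finite dimension contains the interior of its closure. Consequently,
$$\{\Gamma\succ0:\det\Gamma>\det\Sigma\}\subset\mathcal C\subset\mathcal A. \tag{8}$$

We arrive at a complete description.

**Theorem 1 (Attainable errors).** *Let $n\ge2$ and let $\Sigma$ be positive definite. If (5) holds and $\phi\ne\mathrm{id}$, then $\det\Gamma>\det\Sigma$. Conversely, for a uniform cause, every positive definite $\Gamma$ with $\det\Gamma>\det\Sigma$ is produced by some oracle function.*

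**Proof.** By (7) and (8), only strictness remains. Suppose that $\det\Gamma=\det\Sigma$. Strict concavity of $\log\det$ in (7), together with $p>0$, forces $F\Sigma F^\top=\Gamma$ on $Q$. The map $z\mapsto\Gamma^{-1/2}\psi(Sz)$ then has an orthogonal Jacobian on a connected domain, so it is affine. Hence $\phi=\mathrm{id}$. $\square$

**Corollary 1 (Best constant).** *For a uniform cause and $n\ge2$,*
$$\inf_\phi\frac{\mathcal E_{C|E}}{\mathcal E_{E|C}}=\frac{n(\det\Sigma)^{1/n}}{\operatorname{tr}\Sigma}.$$
*The asymmetry thus holds for all oracle functions if and only if $\Sigma$ is a multiple of $I$. Moreover, a continuous score $\ell$ on positive definite matrices satisfies $\ell(\Gamma)\ge\ell(\Sigma)$ for all $\Sigma$ and $\phi$ if and only if it is a non-decreasing function of the determinant.*

**Proof.** We have $\operatorname{tr}\Gamma\ge n(\det\Gamma)^{1/n}\ge n(\det\Sigma)^{1/n}$, and $\Gamma=cI$ is attained for every $c>(\det\Sigma)^{1/n}$. This proves the formula, whose value is one only for multiples of $I$.

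By Theorem 1 and continuity, the condition on $\ell$ says that $\ell(\Gamma)\ge\ell(\Sigma)$ whenever $\det\Gamma\ge\det\Sigma$. This is the last claim. $\square$

### 3.4 The optimal bound in two dimensions

From now on, $C$ is uniform and $\Sigma$ is diagonal. The layers in Section 3.3 have an almost vanishing effect density. We exclude them by requiring $\det D\phi\le J$. Equivalently, the density $d$ of the noise-free effect is at least $1/J$.

Let $n=2$ and label the coordinates so that $\sigma_1\ge\sigma_2$.

**Lower bound.** Put $X=FS$ and $w=X_{11}-X_{22}$. Then $\det X=sd$, and $\int w=\Delta$ by (1). The identity
$$|X|^2=2\det X+w^2+(X_{12}+X_{21})^2$$
shows that, for every real $z$,
$$W(F)\ \ge\ 2sd^2+d\,w^2\ \ge\ 2sd^2+2zw-z^2/d. \tag{9}$$
Suppose that $d\ge m$ on $Q$, where $0\le m\le1$. Choose
$$\tau=\Delta\sqrt{m/(2s)},\qquad\mu=1-m+\tau,\qquad z=\mu\sqrt{2sm}.$$
The terms of (9) that contain $d$ are $2s$ times
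$$d^2-\frac{\mu^2m}{d}=\frac{(d-\mu)^2(d-m)}{d}+(2\mu+m)d-\mu^2-2\mu m .$$
The fraction on the right is non-negative. Integrating (9), with $\int d=1$ and $2z\Delta=4s\mu\tau$, gives
$$\mathcal E_{C|E}\ \ge\ 2s\big(m+2\mu(1-m+\tau)-\mu^2\big)=2s(m+\mu^2).$$
Since $\mathcal E_{E|C}=2s+\Delta^2$, expanding $\mu^2$ turns this into
$$\mathcal E_{C|E}\ \ge\ \mathcal E_{E|C}-(1-m)\big(\Delta-\sqrt{2sm}\big)^2. \tag{10}$$

**Matching construction.** Suppose that $0<m<1$ and $\Delta^2>2sm$. Then $m<\tau\le\Delta/\sigma_-=r-1$. Apply Lemma 3 with $A=I$ and $h=\tau-m$. Using $\Delta^2=2s\tau^2/m$, the mean of $W$ changes by
$$(1-m)(\tau-m)\Big(2s-\frac{\Delta^2}{\tau}\Big)=-(1-m)\frac{2s}{m}(\tau-m)^2=-(1-m)\big(\Delta-\sqrt{2sm}\big)^2. \tag{11}$$

The two computations agree, which yields the following theorem.

**Theorem 2 (Optimal bound in the plane).** *Let $n=2$, let $C$ be uniform, and let $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. For every $J\ge1$,*
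$$\inf_{\det D\phi\le J}\mathcal E_{C|E}=\mathcal E_{E|C}-\Big(1-\frac1J\Big)\left(|\sigma_1-\sigma_2|-\sqrt{\frac{2\sigma_1\sigma_2}{J}}\right)_+^2 .$$
*In particular, for $J>1$ the asymmetry holds for all these oracle functions if and only if*
$$r\le1+\frac{1+\sqrt{1+2J}}{J}. \tag{12}$$

**Proof.** The lower bound is (10) with $m=\min\{1/J,\ \Delta^2/(2s)\}$. If $J=1$ or $\Delta^2\le2s/J$, the identity attains it. Otherwise, take $m$ slightly larger than $1/J$ in (11), apply Lemma 2 with $U=\{\det>1/J\}$, and let $m\downarrow1/J$. Finally, (12) is the solution of $(r-1)^2/r\le2/J$. $\square$

The threshold (12) is unchanged if we also require $\det D\phi\ge1/J$. Indeed, when $\Delta^2>2sm$, the increment in (6) at $\delta=1$ is negative for all small $h$.

### 3.5 Bounds that hold in every dimension

The identity behind (9) is special to the plane, so general $n$ needs another argument. For $J>1$, call $\phi$ *$J$-regular* if $1/J\le\det D\phi\le J$, and put
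$$T=\frac{\log J}{J(J-1)}.$$
The inequalities $1-1/J\le\log J\le J-1$ give $J^{-2}\le T\le1$.

**Lower bound.** Let $\phi$ be $J$-regular, and write $m=1/J$, $\rho=d-1$ and $K=HS$. For $\beta>0$, set $b_i=\sigma_i-\beta/\sigma_i$ and $\eta=\max_i|b_i|$. Then
$$\operatorname{tr}(H\Sigma)=\beta\operatorname{tr}H+\sum_ib_iK_{ii}. \tag{13}$$
We estimate the contributions of these two terms to (4) separately.

For the second term, let $u=\psi-\mathrm{id}$. If $i\ne j$, then
$$H_{ii}H_{jj}-H_{ij}H_{ji}=\partial_i(u_i\,\partial_ju_j)-\partial_j(u_i\,\partial_iu_j).$$
This integrates to zero, because $u_i$ vanishes on the faces $y_i\in\{0,1\}$ and the tangential derivative $\partial_iu_j$ vanishes on the faces $y_j\in\{0,1\}$. As $K_{ij}=H_{ij}\sigma_j$, it follows that
$$\Big\|\sum_ib_iK_{ii}\Big\|^2=\sum_{i,j}b_ib_j\int K_{ij}K_{ji}\le\eta^2\|K\|^2. \tag{14}$$

For the first term, apply $x-1\ge\log x$ to the eigenvalues of $F^\top F$. This gives $2\operatorname{tr}H+|H|^2=|F|^2-n\ge2\log d$. Since $\int\operatorname{tr}H=0$, we may replace $\rho$ by the non-negative weight $d-m$:
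$$2\int\rho\operatorname{tr}H=2\int(d-m)\operatorname{tr}H\ \ge\ 2\int(d-m)\log d-\frac1{\sigma_-^2}\int(d-m)|K|^2. \tag{15}$$

To bound the logarithmic term, let $f(x)=(x-m)\log x-(1-m)(x-1)$. Then $f(1)=f'(1)=0$, and $f''(x)=1/x+m/x^2$ is decreasing. Hence
$$\frac{f(x)}{(x-1)^2}=\int_0^1(1-t)\,f''\big(1+t(x-1)\big)\,\mathrm dt$$
is decreasing in $x$. Put $L=(1+m)\log J/(J-1)$. At $x=J$ we have
$$2f(J)-L(J-1)^2=(1-m)\big((J+1)\log J-2(J-1)\big)\ge0,$$
because the logarithmic mean of $1$ and $J$ is at most their arithmetic mean. Therefore $2f(d)\ge L\rho^2$ on $Q$. As $\int\rho=0$,
$$2\int(d-m)\log d\ \ge\ L\|\rho\|^2. \tag{16}$$

Inserting (13)–(16) into (4) and applying the Cauchy–Schwarz inequality gives
$$\mathcal E_{C|E}-\mathcal E_{E|C}\ \ge\ \beta L\|\rho\|^2-2\eta\|\rho\|\|K\|+\theta\|K\|^2,\qquad\theta=\min_{m\le x\le J}\Big(x-\frac{\beta(x-m)}{\sigma_-^2}\Big).$$
This quadratic form is positive definite when $\eta^2<\beta L\theta$, and $K\equiv0$ only for the identity. Thus, for $J$-regular $\phi\ne\mathrm{id}$ in any dimension,
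$$\eta^2/\beta<L\theta\quad\Longrightarrow\quad\mathcal E_{E|C}<\mathcal E_{C|E}. \tag{17}$$

**Construction in high dimension.** With many coordinates, Lemma 3 can be applied repeatedly, each time in a new plane. Fix $r>1$ and numbers $0<m<1\le\delta_0<M$ with $m<\delta_0(r-1)$. Let $n=2k+2$, and group the coordinates into $k+1$ pairs, each with noise levels $\sigma_+,\sigma_-$.

If $\delta_0>1$, first split $I$ along $e_1e_1^\top$ into parts with determinants $m$ and $\delta_0$. Along this line, $W$ is an affine function of $t$ plus $\sigma_1^2(3t^2+t^3)$. Its mean therefore changes by a constant $c_0$ that depends on neither $k$ nor $M$. If $\delta_0=1$, omit this step and put $c_0=0$.

Let $h=(M-\delta_0)/k$ and $\delta_j=\delta_0+jh$, with $k$ so large that $m+h\le\delta_0(r-1)$. For $j=0,\dots,k-1$, split the part with determinant $\delta_j$ by Lemma 3, using an unused pair. At that stage all other parts have determinant $m$, and the mean determinant is one. The part being split therefore has weight $(1-m)/(\delta_j-m)$. By (6), the final laminate $\nu$ satisfies
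$$\int W\,\mathrm d\nu-\mathcal E_{E|C}=c_0+(1-m)\sum_{j=0}^{k-1}h\Big(\frac{2s}{\delta_j}-\frac{\Delta^2}{m+h}\Big).$$
As $k\to\infty$, the right side tends to
$$c_0+(1-m)\Big(2s\log\frac M{\delta_0}-\frac{\Delta^2(M-\delta_0)}{m}\Big). \tag{18}$$
All determinants along the segments lie in $[m,M]$. If (18) is negative, Lemma 2 thus gives a reversal for large $k$, with $d$ in any prescribed open interval containing $[m,M]$.

**Theorem 3 (Dimension-free thresholds).** *Let $C$ be uniform and let $\Sigma$ be diagonal with noise ratio $r$.*

*(a) Let $J>1$. If $r\le1+\frac12\sqrt T$, the asymmetry holds for all $J$-regular oracle functions in every dimension. For each $r>1+(1+\sqrt3)\sqrt T$, it is reversed for some $n$, some $\Sigma$ with ratio $r$ and some $J$-regular oracle function.*

*(b) If $r<2+\sqrt3$, there is $J>1$, depending only on $r$, such that $\mathcal E_{E|C}<\mathcal E_{C|E}$ for all $J$-regular $\phi\ne\mathrm{id}$ in every dimension. If $r\ge2+\sqrt3$, then for every $n\ge2$ and every such $\Sigma$, the asymmetry is reversed by oracle functions arbitrarily $C^1$-close to the identity.*

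*(c) For all $r>1$ and $J>1$, the asymmetry is reversed for some $n$, some $\Sigma$ with ratio $r$ and some oracle function that satisfies the one-sided bound $\det D\phi\le J$.*

**Proof.** (a) Take $\beta=\sigma_-^2$ in (17). Then $\theta=1/J$, and for $r\le1+\frac12\sqrt T$,
$$\eta^2/\beta=(r-1/r)^2\le4(r-1)^2\le T<(1+1/J)T=L\theta .$$

Now let $r-1>(1+\sqrt3)\sqrt T$. Since $T\le1$, we have $r-1>T+\sqrt{T^2+2T}$. This implies $(r-1)^2/r>2T$, that is, $\Delta^2J(J-1)>2s\log J$. Also $r-1>\sqrt T\ge1/J$. The construction is therefore available with $\delta_0=1$, with $m$ slightly above $1/J$, and with $M$ slightly below $J$. For these values (18) is negative.

(b) Take $\beta=s$ in (17). The function $\sigma\mapsto\sigma-s/\sigma$ increases from $-\Delta$ to $\Delta$ on $[\sigma_-,\sigma_+]$. Hence
$$\eta^2/\beta=(r-1)^2/r,\qquad\theta=1/J-(r-1)(J-1/J).$$
As $J\downarrow1$, we have $L\theta\to2$. The inequality $(r-1)^2/r<2$ is equivalent to $r<2+\sqrt3$, which proves the first claim.

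If $r\ge2+\sqrt3$, then $\Delta^2\ge2s$. Apply Lemma 3 to $I$ with $m=1-2\varepsilon$ and $h=\varepsilon$. The increment in (6) is negative because $m+h<1$, and both parts are within $O(\varepsilon)$ of $I$. Apply Lemma 2 with $U$ a small ball around $I$.

(c) Fix $m\in(1/J,1)$ and $\delta_0>\max\{1,\,m/(r-1)\}$. Then (18) is negative for large $M$. $\square$

For large $J$, the tolerated value of $r-1$ is asymptotic to $\sqrt{2/J}$ in the plane, but only of order $\sqrt{\log J}/J$ uniformly in the dimension. By part (c), the one-sided bound of Theorem 2 gives no dimension-free tolerance at all.

## 4 Related Work

The scalar asymmetry is due to [1], and its rigorous small-noise form for reverse regression to [2]. Lemma 1 is the vector analogue of the limit computed in [2], specialized to independent noise. Scalar limits of this kind are also studied in [12].

Other asymmetries between vectors are known. The trace method [4] treats linear mechanisms chosen independently of the covariance of the cause, and [5] compares the Gaussianity of residuals. Information-geometric causal inference [3] treats diffeomorphisms through $\mathbb E[\log\det D\phi(C)]$. The easy inequality (7) is a short consequence of that point of view. The substance of Theorem 1 is the converse.

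Our tools come from the calculus of variations and the theory of composites. Lemma 2 is the standard realization of laminates [6,7]. The lower bounds use quantities whose integrals are fixed by the boundary values, as in the polyconvexity and translation methods [6,8,9]. The repeated splitting in Section 3.5 is modelled on the sequential laminates that attain the Hashin–Shtrikman bounds [9]. Relaxation under determinant constraints is developed in [10], and explicit envelopes of other planar energies are given in [10,11]. To our knowledge, the description of attainable error covariances, the formula of Theorem 2 and the thresholds of Theorem 3 are new.

## 5 Contributions

We describe three consequences.

**Causal inference:** By Lemma 1, each reversal above persists for all sufficiently small $\alpha>0$, for both inverse and reverse regression. For bounded noise, it also survives rescaling the components of the effect to $[0,1]$, which changes the causal error by a factor $1+O(\alpha)$. A vector version of the rule in [2] that adds up squared residuals can therefore choose the wrong direction even with exact regression functions. Comparing the determinants of the residual covariances is correct for every $\phi\ne\mathrm{id}$ satisfying (5), once $\alpha$ is small enough. By Corollary 1, every continuous covariance score that is valid for all mechanisms and noise covariances is a function of this determinant.

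**Independence postulate:** The reversals are not specific to the uniform distribution. Take a reversing oracle function that equals the identity near $\partial Q$, and tile $Q$ with $k^n$ rescaled copies to obtain $\phi_k$. By periodic averaging, $\operatorname{Dep}[V(D\phi_k),p]\to0$ for every density $p$ and every continuous $V$. In particular, the reversal holds for any fixed $p$ when $k$ is large. What the examples exploit is an alignment of $\phi$ with the axes of the noise. The postulate does not exclude this, because both belong to the conditional distribution of the effect.

**Calibration models:** For two channels with uncorrelated noise and a uniform input, (12) is a guarantee in terms of the noise ratio and the smallest density of the noise-free output. Each ratio in the table is the best possible.

| Lower bound $1/J$ on the output density | $\to1$ | $1/4$ | $1/12$ | $1/40$ |
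|---|---|---|---|---|
| Largest safe noise ratio | $\to2+\sqrt3$ | $2$ | $3/2$ | $5/4$ |

## 6 Conclusion

In the small-noise limit and under the independence postulate, the error asymmetry extends to diffeomorphisms of the cube in the form
$$\det\Sigma\le\det\Gamma .$$
For $n\ge2$ and a uniform cause, its strict version is the only constraint on the error covariance of a non-linear mechanism. With uncorrelated noise, bounds on the Jacobian determinant restore the comparison of mean squared errors within a limited range of noise ratios. We found this range exactly in the plane, and exactly in every dimension as $J\to1$.

Two questions remain open. The first is the exact threshold for fixed $n\ge3$ and $J>1$. The second is the exact dimension-free threshold, for which Theorem 3(a) leaves a constant factor between the bounds.
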